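# Offline Reinforcement Learning from Randomly Perturbed Data Sources: One Source, One Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The HetPEVI algorithm learns a target Markov decision process (MDP) from offline data collected on randomly perturbed copies of it. Existing analyses control two errors separately, one from finite samples and one from finite sources. This work gives a shorter proof without that separation. Each source that visits a state-action pair supplies one bounded, unbiased estimate of the target Bellman backup, so one application of Hoeffding's inequality suffices and only the number of visiting sources matters. The proof also shows that the main theorem needs a correction. It is false for the aggregation rule originally printed with it, which scores a source without visits as zero. For that rule, we prove a corrected bound and show that its extra term is necessary. For the rule in the published version of HetPEVI, we prove the original bound in full, with explicit constants and no burn-in condition.

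## 1 Introduction

Offline reinforcement learning (RL) often has to rely on data from environments that only resemble the task of interest. The manuscript *Offline Reinforcement Learning from Randomly Perturbed Data Sources* (Anonymous, n.d.; "the manuscript" below) models this with $L$ random source MDPs whose mean is the target. Each source provides $K$ samples at each of $H$ steps. The main result, Theorem 3 there, asserts that with probability at least $1-\delta$ the output of HetPEVI satisfies

$$
\mathrm{Gap}(\hat\pi;\mathcal M)=\tilde O\left(\sqrt{\frac{C^\dagger H^4S}{LK}}+\sqrt{\frac{(L+1-L^\dagger)H^4}{L}}\right).\tag{1}
$$

Here $S$ is the number of states, and every state-action pair used by the optimal policy is covered, up to a factor $C^\dagger$, by at least $L^\dagger$ sources. Theorem 2 of the manuscript is the case $L^\dagger=L$.

HetPEVI exists with two aggregation rules. The manuscript averages over all sources and enters zero for those that miss the pair (**Rule Z**). The published version (Shi et al., 2023) averages over the visiting sources only (**Rule V**). This work analyzes both with one short argument, and makes three contributions.

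- **A simpler proof.** Treating each source as a single observation removes the sample-level concentration inequality and all estimates of how often a source visits a pair. The upper bound proofs (Appendices C and D) use no earlier RL result.

- **The full bound.** Under Rule V, Eqn. (1) holds for all values of the parameters and follows from a stronger bound (Theorem 2).

- **A necessary correction.** Under Rule Z, Eqn. (1) is false in general (Theorem 1), so the statement as literally printed cannot be proved. It becomes true when its first term is replaced by $C^\dagger H^2S/K$ (Theorem 3). In particular, Eqn. (1) itself holds under Rule Z once $K\ge C^\dagger S\sqrt{L/(L+1-L^\dagger)}$.

**Related Works.** The closest work is Shi et al. (2023). It introduces Rule V, retains the two-part treatment of uncertainty, and requires $K$ to exceed the inverse of the smallest relevant sampling probability. Woo et al. (2024) study collective coverage when all sources share one MDP, and Xu et al. (2026) study a worst-case objective over heterogeneous sources.

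Several ingredients below are borrowed. Lemma 1 is the pessimism argument of Jin et al. (2021), reproved here. Rarely visited states are set aside as in Rashidinejad et al. (2021). Eqn. (6) is a standard Chernoff bound, used as in Xie et al. (2021, Lemma A.1), but applied to sources instead of samples. Regarding a cluster's estimate as one observation is the classical "ultimate cluster" idea of survey sampling (Hansen et al., 1953; see also Williams, 2000). To our knowledge, its use for HetPEVI, the removal of the burn-in and the counterexample are new.

## 2 Problem Formulation

**Preliminaries of RL.** An episodic MDP $\mathcal M=(H,\mathcal S,\mathcal A,\mathbb P,r)$ has $S$ states, $A$ actions, transitions $\mathbb P_h(\cdot|s,a)$, rewards $r_h(s,a)\in[0,1]$ and an initial state $s_1$. We write $\mathbb E_\pi$ for expectation over a trajectory of policy $\pi$ on $\mathcal M$, and $V_1^\pi(s_1)=\mathbb E_\pi[\sum_h r_h(s_h,a_h)]$. The Bellman operator is

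$$
(\mathbb B_hf)(s,a)=r_h(s,a)+\sum_{s'}\mathbb P_h(s'|s,a)f(s').
$$

Fix a deterministic optimal policy $\pi^*$, and let $d_h^*$ be the law of $(s_h,a_h)$ under it. Each $d_h^*$ is supported on at most $S$ pairs.

### 2.1 The Learning Target and Offline Datasets

A policy is evaluated by $\mathrm{Gap}(\hat\pi;\mathcal M)=V_1^{\pi^*}(s_1)-V_1^{\hat\pi}(s_1)$, which lies in $[0,H]$.

The data come from source MDPs $\mathcal M_l=(H,\mathcal S,\mathcal A,\mathbb P_l,r_l)$, $l\in[L]$, under the independent-tuple model of the manuscript. For each $(h,l)$, $K$ state-action pairs are drawn from a fixed unknown distribution $d_{h,l}$. All these draws are independent of each other and of the source MDPs. Each pair $(s,a)$ is then completed to a tuple $(s,a,r,s')$, with $r=r_{h,l}(s,a)$ and a fresh draw $s'\sim\mathbb P_{h,l}(\cdot|s,a)$.

### 2.2 The Task–Source Relationship

**Assumption 1 (Task–source Relationship).** *The random models $(r_{h,l},\mathbb P_{h,l})$ are independent over $(h,l)\in[H]\times[L]$, and each has mean $(r_h,\mathbb P_h)$.*

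The manuscript also assumes identically distributed sources and independence across state-action pairs. Neither is needed here.

**Miscellaneous.** For $\delta\in(0,1)$, let $\iota=\log(3HSA/\delta)>1$ and $\tau=\iota+\log L$. The notation $\tilde O$ hides polylogarithmic factors, $x\vee y=\max\{x,y\}$, and $x^+=x\vee0$.

## 3 The HetPEVI Algorithm

HetPEVI starts from $\hat V_{H+1}=0$ and works backward in $h$. For a triple $(h,s,a)$, which we omit from the notation when it is clear, define:

- $N_l$, the number of step-$h$ tuples of source $l$ at $(s,a)$;
- $\mathcal L=\{l:N_l\ge1\}$, the set of visiting sources, and $n=|\mathcal L|$;
- $X_l$, for $l\in\mathcal L$, the average of $r+\hat V_{h+1}(s')$ over those $N_l$ tuples.

The algorithm estimates the backup $B=(\mathbb B_h\hat V_{h+1})(s,a)$ by $\hat B$ and attaches a penalty $\Gamma$. The tuning factor $c$ is polylogarithmic; $c=\sqrt\iota$ will suffice.

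**Rule Z** (Algorithm 1 of the manuscript):

$$
\hat B=\frac1L\sum_{l\in\mathcal L}X_l,\qquad 
\Gamma=cH\sqrt{\sum_{l\in[L]}\frac1{(L^2N_l)\vee L}}+\frac{cH}{\sqrt L}.
$$

**Rule V** (Algorithm 1 of Shi et al., 2023):

$$
\hat B=\frac1n\sum_{l\in\mathcal L}X_l,\qquad 
\Gamma=\min\left\{cH\sqrt{\sum_{l\in\mathcal L}\frac1{n^2N_l}}+\frac{cH}{\sqrt n},\ H\right\},
$$

with $\hat B=0$ and $\Gamma=H$ when $n=0$.

Under either rule, with ties broken arbitrarily, the updates are

$$
\hat Q_h(s,a)=(\hat B-\Gamma)^+,\qquad \hat\pi_h(s)\in\arg\max_a\hat Q_h(s,a),\qquad \hat V_h(s)=\max_a\hat Q_h(s,a).
$$

By backward induction, $X_l$, $B$, $\hat B$ and $\hat V_h$ all lie in $[0,H-h+1]$. The manuscript's truncation at $H-h+1$ is therefore never active and is omitted.

**Remark 1.** Using only $N_l\ge1$ for $l\in\mathcal L$, both penalties are determined by $n$ up to a factor of two. With $m=L-n$,

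$$
\text{Rule V:}\qquad \min\left\{\frac{cH}{\sqrt n},H\right\}\le\Gamma\le\min\left\{\frac{2cH}{\sqrt n},H\right\},\tag{2}
$$

$$
\text{Rule Z:}\qquad cH\,\frac{\sqrt m+1}{\sqrt L}\le\Gamma\le 2cH\sqrt{\frac{m+1}{L}}.\tag{3}
$$

Indeed, the sum under the square root lies in $[0,1/n]$ for Rule V and in $[m/L,(m+1)/L]$ for Rule Z. The counts $N_l$ play no further role.

## 4 Theoretical Analysis

### 4.1 Individually Good Coverage

**Assumption 2 (Individual Coverage).** *Every source satisfies $d_h^*(s,a)\le C^*d_{h,l}(s,a)$ at every $(h,s,a)$.*

Even under this assumption, and with no perturbation at all, Rule Z has an error that more sources do not remove.

**Theorem 1 (Lower Bound; Rule Z).** *Let $H=A=2$, $S\ge2$, $2\le C^*\le 8K/(S-1)$ and $0\le c\le\sqrt L/16$. There is an instance satisfying Assumptions 1 and 2 on which, with probability at least $1-S(e^{-L/32}+Le^{-K/(2S)})$, Rule Z gives*

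$$
\mathrm{Gap}(\hat\pi;\mathcal M)\ge\frac{C^*(S-1)}{16K}.
$$

Take $S=2$, $K=L$, $C^*=8L$ and any polylogarithmic $c$. As $L\to\infty$, the gap is at least $1/2$ with probability tending to one. Eqn. (1), with $L^\dagger=L$ and $C^\dagger=C^*$, would make it $\tilde O(L^{-1/2})$. Thus Theorems 2 and 3 of the manuscript fail as printed.

### 4.2 Collectively Good Coverage

**Assumption 3 (Collective Coverage).** *At every $(h,s,a)$, at least $L^\dagger\ge1$ sources satisfy $d_h^*(s,a)\le C^\dagger d_{h,l}(s,a)$.*

These sources are said to *cover* the triple, and they may differ between triples. Assumption 2 is the case $L^\dagger=L$, $C^\dagger=C^*$.

**Theorem 2 (HetPEVI; Rule V).** *Let Assumptions 1 and 3 hold and $c\ge\sqrt\iota$. For all $K,L\ge1$, with probability at least $1-\delta$, Rule V gives*

$$
\mathrm{Gap}(\hat\pi;\mathcal M)\le 7cH^2\sqrt{\frac{C^\dagger S}{L^\dagger K}+\frac1{L^\dagger}},\tag{4}
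$$

*and consequently*

$$
\mathrm{Gap}(\hat\pi;\mathcal M)\le 10c\left(\sqrt{\frac{C^\dagger H^4S}{LK}}+\sqrt{\frac{(L+1-L^\dagger)H^4}{L}}\right).\tag{5}
$$

Eqn. (5) is Eqn. (1) with explicit constants. Eqn. (4) says more: for $L^\dagger=L/2$ it vanishes as $L$ grows, whereas Eqn. (1) is vacuous.

**Theorem 3 (HetPEVI; Rule Z).** *Let Assumptions 1 and 3 hold and $c\ge\sqrt\iota$. For all $K,L\ge1$, with probability at least $1-\delta$, Rule Z gives*

$$
\mathrm{Gap}(\hat\pi;\mathcal M)\le\frac{C^\dagger H^2S\tau}{K}+4c\sqrt{\frac{(L+1-L^\dagger)H^4}{L}}.
$$

*The first term can be dropped if $Kd_{h,l}(s,a)\ge\tau$ whenever $d_{h,l}(s,a)$ and $d_h^*(s,a)$ are both positive.*

By Theorem 1, the dependence $C^\dagger S/K$ cannot be improved in general. When $K\ge C^\dagger S\sqrt{L/(L+1-L^\dagger)}$, the first term is at most $\tau$ times the second, so Eqn. (1) holds for the manuscript's own algorithm.

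Under individual coverage this condition reads $K\ge C^*S\sqrt L$, and the exponent of $L$ is sharp. For $S=C^*=2$ and $K=\lceil L^\alpha\rceil$ with $0<\alpha<1/2$, Theorem 1 gives a gap of order at least $L^{-\alpha}$, which again contradicts Eqn. (1).

## 5 Conclusions

The tabular guarantee for HetPEVI follows from viewing each source as one sample. The per-source sample size $K$ enters only through the probability that a source visits a pair at least once. This gives the claimed rate for all parameters when sources without visits are ignored. When they are scored as zero, an additional term of order $C^\dagger S/K$ is unavoidable. The manuscript's minimax lower bound and its Bernstein and linear extensions are separate results and were not considered here.

## References

Anonymous (n.d.). Offline reinforcement learning from randomly perturbed data sources. Manuscript under double-blind review.

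Hansen, M. H., Hurwitz, W. N., & Madow, W. G. (1953). *Sample Survey Methods and Theory*. Wiley.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Jin, Y., Yang, Z., & Wang, Z. (2021). Is pessimism provably efficient for offline RL? In *International Conference on Machine Learning* (pp. 5084–5096).

Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., & Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *Advances in Neural Information Processing Systems*, 34.

Shi, C., Xiong, W., Shen, C., & Yang, J. (2023). Provably efficient offline reinforcement learning with perturbed data sources. In *International Conference on Machine Learning* (pp. 31353–31388). arXiv:2306.08364.

Williams, R. L. (2000). A note on robust variance estimation for cluster-correlated data. *Biometrics*, 56, 645–646.

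Woo, J., Shi, L., Joshi, G., & Chi, Y. (2024). Federated offline reinforcement learning: Collaborative single-policy coverage suffices. arXiv:2402.05876.

Xie, T., Jiang, N., Wang, H., Xiong, C., & Bai, Y. (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *Advances in Neural Information Processing Systems*, 34. arXiv:2106.04895.

Xu, M., Xia, Z., Cai, T., Zhou, D., & Si, N. (2026). Learning sequential decisions from multiple sources via group-robust Markov decision processes. arXiv:2602.01825.

## A Additional Discussions

**What the Proof Removes.** The earlier route passes from the data to the average of the source MDPs, and from that average to the target. Each passage has its own concentration inequality. The first produces the sum $\sum_l1/N_l$, which then calls for a lower bound on every count $N_l$. By Remark 1, this work can gain at most a constant factor, because the sample penalty of the visiting sources never exceeds the source penalty. Lemma 2 below goes from the data to the target in one step, and only $n$ remains to be controlled.

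**Where the Printed Proof Fails.** Lemma 9 of the manuscript claims that every $N_l$ is at least a positive multiple of $Kd_{h,l}(s,a)$. This would force each source to visit every pair of positive probability, even when $K=1$. The underlying binomial bound (Xie et al., 2021, Lemma A.1) concerns $N_l\vee1$. The difference matters under Rule Z, where a source contributes $1/L^2$ to the penalty sum if $N_l=1$, but $1/L$ if $N_l=0$.

**The Cited Tool.** We use Hoeffding's inequality (Hoeffding, 1963) in the following form. If $Y_1,\dots,Y_n$ are independent with values in $[0,R]$ and $t>0$, then

$$
\mathbf P\Big(\sum_i(Y_i-\mathbb EY_i)\ge t\Big)\le e^{-2t^2/(nR^2)},
$$

and the same bound holds for the lower tail.

## B Lower Bound Analysis

*Proof of Theorem 1.* Let $\mathcal S=\{0,\dots,S-1\}$, $s_1=0$, $\mathcal A=\{a_g,a_b\}$, and $\mathcal M_l=\mathcal M$ for all $l$. At every state and step, $a_g$ pays $1$ and $a_b$ pays $1/2$. Every transition goes to each state $j\ge1$ with probability $C^*/(8K)$, and to $0$ otherwise. The optimal policy always plays $a_g$.

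Let $d_{1,l}$ be the point mass at $(0,a_g)$. For $j\ge1$, let

$$
d_{2,l}(j,a_g)=\frac1{8K},\qquad d_{2,l}(j,a_b)=\frac1{2(S-1)},\qquad d_{2,l}(0,a_g)=\frac12-\frac{S-1}{8K}.
$$

The hypotheses on $C^*$ make these valid distributions. Assumption 2 holds because $C^*d_{2,l}(j,a_g)=d_2^*(j,a_g)$ and

$$
C^*d_{2,l}(0,a_g)\ge1-\frac{C^*(S-1)}{8K}=d_2^*(0,a_g).
$$

Fix $j\ge1$ and consider step 2. Each source visits $(j,a_g)$ with probability at most $1/8$. By Hoeffding's inequality, fewer than $L/4$ sources do so, except with probability $e^{-L/32}$. In that case $\hat Q_2(j,a_g)\le n/L<1/4$.

All sources visit $(j,a_b)$, except with probability at most $Le^{-K/(2S)}$. In that case Eqn. (3) gives $\hat Q_2(j,a_b)\ge1/2-4c/\sqrt L\ge1/4$.

By a union bound, with the stated probability $\hat\pi_2(j)=a_b$ for all $j\ge1$. The policy then loses $1/2$ on an event of probability $C^*(S-1)/(8K)$. ∎

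## C Upper Bound Analysis: Overview

Both upper bounds use the following deterministic fact. Appendix D verifies its hypothesis and evaluates its conclusion.

**Lemma 1.** *If $|\hat B-B|\le\Gamma$ at every triple, then*

$$
\mathrm{Gap}(\hat\pi;\mathcal M)\le\sum_{h,s,a}d_h^*(s,a)\min\{2\Gamma_h(s,a),H\}.
$$

*Proof.* Since $B-2\Gamma\le\hat B-\Gamma\le B$ and $0\le B\le H$, we have $0\le B-\hat Q\le\min\{2\Gamma,H\}$. With the data fixed, telescoping gives, for any policy $\pi$,

$$
V_1^\pi(s_1)-\hat V_1(s_1)=\sum_h\mathbb E_\pi\big[B_h(s_h,a_h)-\hat V_h(s_h)\big].
$$

For $\pi=\hat\pi$, we have $\hat V_h(s_h)=\hat Q_h(s_h,a_h)$, so the sum is nonnegative. For $\pi=\pi^*$, we have $\hat V_h(s_h)\ge\hat Q_h(s_h,a_h)$, so the sum is at most the claimed bound. Subtracting the two identities finishes the proof. ∎

## D The HetPEVI Algorithm

### D.1 Good Event

**Lemma 2 (One Source, One Sample).** *Let Assumption 1 hold and $c\ge\sqrt\iota$. Under either rule, with probability at least $1-2\delta/3$, we have $|\hat B-B|\le\Gamma$ at every triple.*

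*Proof.* Fix $(h,s,a)$. Condition on the state-action pairs drawn at step $h$ and on all data from later steps. This fixes $\mathcal L$ and $\hat V_{h+1}$, and it does not change the joint law of the step-$h$ source models.

Each $X_l$, $l\in\mathcal L$, now depends only on the step-$h$ model and transitions of source $l$. These variables are therefore independent, with values in $[0,H]$. Averaging first over the transitions and then over the model,

$$
\mathbb EX_l=\mathbb E\Big[r_{h,l}(s,a)+\sum_{s'}\mathbb P_{h,l}(s'|s,a)\hat V_{h+1}(s')\Big]=B.
$$

By Hoeffding's inequality, the bound

$$
\Big|\sum_{l\in\mathcal L}(X_l-B)\Big|\le cH\sqrt n
$$

fails with probability at most $2e^{-2c^2}\le2e^{-\iota}$. It is trivial for $n=0$. Removing the conditioning and taking a union bound, it holds at all $HSA$ triples with probability at least $1-2\delta/3$.

Under Rule V, this gives $|\hat B-B|\le\min\{cH/\sqrt n,H\}\le\Gamma$ by Eqn. (2). Under Rule Z, it gives $|\hat B-B|\le cH/\sqrt L+Hm/L\le\Gamma$ by Eqn. (3), since $m/L\le1\le c$. ∎

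### D.2 Suboptimality Gap

*Proof of Theorem 2.* Fix a triple with $d^*:=d_h^*(s,a)>0$, and write $d_l=d_{h,l}(s,a)$. The sources visit it independently, with probabilities

$$
p_l=1-(1-d_l)^K\ge1-e^{-Kd_l}\ge\frac{Kd_l}{1+Kd_l}.
$$

Let $\mu=\sum_lp_l$. The covering sources have $d_l\ge d^*/C^\dagger$, so $\mu\ge L^\dagger d^*/(d^*+C^\dagger/K)$.

Since $\mathbb Ee^{-n}=\prod_l\big(1-(1-e^{-1})p_l\big)\le e^{-\mu/2}$, Markov's inequality gives

$$
\mu\le2(n+\iota)\tag{6}
$$

except with probability $e^{-\iota}$. Hence, with probability at least $1-\delta$, Eqn. (6) holds at all such triples and the event of Lemma 2 occurs.

By Eqn. (2), $n\Gamma^2\le4c^2H^2$ and $\iota\Gamma^2\le c^2H^2$. Thus $\mu\Gamma^2\le10c^2H^2$, and so

$$
d^*\,\Gamma^2\le\frac{10c^2H^2}{L^\dagger}\Big(d^*+\frac{C^\dagger}{K}\Big).
$$

Sum this over the at most $S$ pairs in the support of $d_h^*$. Lemma 1 and Jensen's inequality give

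$$
\mathrm{Gap}(\hat\pi;\mathcal M)\le2\sum_h\sqrt{\sum_{s,a}d_h^*(s,a)\Gamma_h(s,a)^2}\le2\sqrt{10}\,cH^2\sqrt{\frac{1+C^\dagger S/K}{L^\dagger}},
$$

which proves Eqn. (4). If $L^\dagger\ge L/2$, Eqn. (5) follows because $7\sqrt2<10$. Otherwise, the right side of Eqn. (5) exceeds $H$ and the bound is trivial. ∎

*Proof of Theorem 3.* A source with $Kd_{h,l}(s,a)\ge\tau$ misses $(h,s,a)$ with probability at most $e^{-\tau}=\delta/(3LHSA)$. So with probability at least $1-\delta$, no such miss occurs and the event of Lemma 2 holds. We split the sum in Lemma 1 into two parts.

If $d_h^*(s,a)\ge C^\dagger\tau/K$, every covering source visits the triple. Then $m\le L-L^\dagger$, and Eqn. (3) gives $2\Gamma\le4cH\sqrt{(L+1-L^\dagger)/L}$.

The remaining pairs have total $d_h^*$-mass at most $SC^\dagger\tau/K$ at each step, and there we use $\min\{2\Gamma,H\}\le H$. Summing over the $H$ steps proves the bound.

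Under the additional condition in the theorem, every triple with $d_h^*(s,a)>0$ is visited by all its covering sources, so the second part is not needed. ∎

**Remark 2.** Shi et al. (2023) measure coverage differently. At each triple with $d^*>0$, they require that $J=\{l:d_l>0\}$ satisfy $|J|\ge L^\dagger$ and $|J|^{-1}\sum_{l\in J}\min\{d^*,1/S\}/d_l\le C^\dagger$. In the proof of Theorem 2, only the bound on $\mu$ changes. The inequality between arithmetic and harmonic means gives

$$
\frac1\mu\le\frac1{|J|^2}\sum_{l\in J}\Big(1+\frac1{Kd_l}\Big)\le\frac1{L^\dagger}\Big(1+\frac{C^\dagger}{K\min\{d^*,1/S\}}\Big).
$$

The ratio $d^*/\min\{d^*,1/S\}$ is at most $1+Sd^*$, so it sums to at most $2S$ over the support of $d_h^*$. Eqn. (4) therefore holds with $2C^\dagger$ in place of $C^\dagger$. In the sampling model of Section 2.1, this is their rate without their burn-in condition. We do not address their reduction from trajectory data.
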